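# EXACT SEMIDEFINITE RELAXATIONS FROM THE COMPLEMENTARY APPROXIMATE KKT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares relaxations that use the KKT equations may return a wrong optimal value when Lagrange multipliers do not exist. We use instead the complementary approximate KKT condition of Andreani, Martínez, and Svaiter: multipliers may enter a certificate only through the residuals that this condition sends to zero. The resulting semidefinite hierarchy is written down directly from the data. It is proved to be exact at a finite degree for every polynomial program that has a global minimizer, without constraint qualifications or compactness. For the same programs, a version regularized around a generic point is exact at a singly exponential degree. A third version, also centered at a generic point, is exact at a finite degree whenever the infimum is finite, attained or not.

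**Key words.** polynomial optimization, sequential optimality conditions, sums of squares, finite convergence

**AMS subject classifications.** 90C23, 90C22, 90C46, 14P10

## 1. Introduction.

A semidefinite relaxation of a polynomial program proves that $\gamma$ is a lower bound by writing $f-\gamma$ as a sum of terms that are visibly nonnegative at a minimizer. If only sums of squares and the constraints are used [13], there may be no degree at which the optimal value is obtained. A standard remedy is to admit multiples of the KKT equations as well [5, 21]. This presupposes that some minimizer has Lagrange multipliers. Take the problem

$$\text{Minimize } x \ \text{ subject to } \ x^2=0. \tag{1}$$

The derivative of the Lagrangian is $v=1+2\lambda x$, and

$$1=(1-2\lambda x)\,v+4\lambda^2\cdot x^2. \tag{2}$$

Every polynomial is therefore a combination of the KKT equations, and the relaxation "proves" every lower bound.

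Andreani, Martínez, and Svaiter [2] showed that all local minimizers satisfy the complementary approximate KKT (CAKKT) condition. That is, along some sequence converging to the minimizer, the gradient of the Lagrangian tends to zero, and so does the product of each constraint with its multiplier. In their last section they observe that the equations $\lambda_ih_i(x)=0$, which are redundant for equality constraints, cease to be redundant when multipliers diverge. Their concern was stopping tests. Here we ask what these equations can prove algebraically.

Identity (2) misleads because the coefficient $4\lambda^2$ is unbounded along CAKKT sequences. This difficulty disappears if the coefficients are polynomials in $x$ and in the residuals themselves. In (1), with $s=\lambda x^2$, the identity $x=xv-2s$ certifies the true value $0$. Under this rule $\lambda_ih_i$ is no longer a permitted multiple of $h_i$, so it carries new information. The question is whether such certificates suffice for all polynomial programs. We prove the following.

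- If the infimum is attained, the relaxation based on these certificates is exact at a finite degree (Theorem 3.2). This fails if the products $\lambda_ih_i$ are omitted, or if the degree in the residuals is bounded by a constant (section 4).
- If the infimum is attained, a relaxation regularized around a generic point is exact at degree $2(n+1)\delta^n$. Here $n$ is the number of variables and $\delta-2$ is the sum of the degrees of the data. The dual solutions represent global minimizers, even if these are not isolated (Theorem 5.3).
- If the infimum is finite, a variant of the regularized relaxation, again with a generic center, equals it at a finite degree (Theorem 6.1).

The closest earlier result is Nie's Jacobian relaxation [19], which is explicit and is exact when the infimum is attained and the constraints are nonsingular; see also [20]. It was extended to finitely many singular points in [6]. Mai [16] used the Fritz John equations when $f$ takes finitely many values on the singular set. Singularities may also be treated by further algebraic computations [1], or avoided by perturbing the problem [4]. Mai and Magron [18] proved that exact semidefinite programs exist for attained minima on arbitrary real varieties. Their construction first decomposes the variety and its successive singular loci into irreducible components. Our relaxations require no decomposition or elimination.

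When critical sets may be infinite, the earlier degree bounds known to us [17] rest on [15] and are towers of exponentials. For unattained infima, convergent hierarchies were given in [23] for unconstrained problems and in [7] for regular constraints.

Section 2 defines the relaxation and collects the results we quote. Section 3 proves exactness, and section 4 shows that the certificates cannot be simplified in two natural ways. Sections 5 and 6 treat the degree bound and unattained infima. Section 7 contains final remarks.

**Notation.**

- $\nabla c=(\nabla c_1,\dots,\nabla c_M)$ and $\lambda\circ c=(\lambda_1c_1,\dots,\lambda_Mc_M)$.
- $\|\cdot\|$ is the Euclidean norm.
- $\mathbb R[x]_k$ is the space of real polynomials of degree at most $k$.
- Varieties and their dimensions are complex. Closures are taken of images of regular maps, for which the Euclidean and Zariski closures agree.

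## 2. Preliminaries.

We study

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ \ g(x)\le0, \tag{3}$$

where $f,h_1,\dots,h_m,g_1,\dots,g_p$ are real polynomials in $n$ variables. Throughout, the feasible set $\Omega$ is nonempty and $f^*=\inf_\Omega f$ is finite. Put $c=(h,g)$ and $M=m+p$. We discard constraints that are identically zero, and add the constraint $-1\le0$ if none is left. The *CAKKT residual* is

$$r(x,\lambda)=\big(\nabla f(x)+\nabla c(x)\lambda,\ \lambda\circ c(x)\big).$$

**THEOREM 2.1** ([2, Theorem 3.3]). *If $x^*$ is a local minimizer of (3), there are sequences $x^l\to x^*$ and $\lambda^l\in\mathbb R^M$ such that $r(x^l,\lambda^l)\to0$.*

The multipliers of the inequalities can be taken nonnegative, but we will not need this.

Let $\mathcal T_k$ be the set of polynomials

$$\sum_{J\subset\{1,\dots,p\}}\sigma_J\prod_{j\in J}(-g_j)+\sum_{i=1}^m u_ih_i, \tag{4}$$

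where the $\sigma_J$ are sums of squares, the $u_i$ are arbitrary polynomials, and every summand has degree at most $k$. Let $\mathcal Q_k\subset\mathcal T_k$ be obtained by allowing only $|J|\le1$. Put $\mathcal T=\bigcup_k\mathcal T_k$. The elements of $\mathcal T$ are nonnegative on $\Omega$.

A *CAKKT certificate of degree $k$* for $\gamma\in\mathbb R$ is an identity in $\mathbb R[x,\lambda]$ of the form

$$f(x)-\gamma=\tau(x)+q\big(x,r(x,\lambda)\big),\qquad \tau\in\mathcal T_k,\quad \deg q\le k,\quad q(x,0)=0. \tag{5}$$

Here $q$ is a real polynomial in $2n+M$ indeterminates, and its degree is measured before substitution. Let $\gamma_k$ be the supremum of the numbers $\gamma$ that have such a certificate.

Identity (5) is linear in $\gamma$, in the coefficients of $q$ and the $u_i$, and in Gram matrices of the $\sigma_J$. Thus $\gamma_k$ is the value of a semidefinite program, obtained by expanding (5) and comparing coefficients.

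The last term of (5) must be independent of $\lambda$. We denote by $\mathcal I$ the set of polynomials in $x$ alone that can be written as $q(x,r(x,\lambda))$ with $q(x,0)=0$. It is an ideal of $\mathbb R[x]$.

Besides Tarski's transfer principle, we use two facts of real algebra [3, Chapters 1 and 4].

**(R1)** If $u\in\mathbb R[x]$ has no zero on $\Omega$, then $-1\in\mathcal T+u\,\mathbb R[x]$.

**(R2)** Let $b,b_1,\dots,b_p$ belong to a field of characteristic zero. Suppose that $b\ge0$ in every ordering, if any, in which all $b_j\ge0$. Then $b=\sum_J\sigma_J\prod_{j\in J}b_j$, where the $\sigma_J$ are sums of squares in the field.

We also use Bézout's inequality, and the fact that the closure of a linear image of a variety $W$ has degree at most $\deg W$ [8].

**LEMMA 2.2.** *Let $\omega\mapsto(y(\omega),\rho(\omega))$ be a map whose components are real Laurent polynomials, and let $W$ be the closure of its complex image. A real polynomial $u(y)$ vanishes on $W\cap\{\rho=0\}$ if and only if $u(y(\omega))^e=q(y(\omega),\rho(\omega))$ for some $e\ge1$ and some real polynomial $q$ with $q(y,0)=0$.*

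*Proof.* If the identity holds, then $u^e-q$ vanishes on $W$, and we may set $\rho=0$. Conversely, Hilbert's Nullstellensatz gives the identity with a complex $q$. We then take the real parts of its coefficients. ∎

Finally, we borrow a device from [19]. Fix $e\ge1$, and let $S$ be the Taylor polynomial of degree $e-1$ of $\sqrt{1+T}$ at $0$. For each $\eta>0$,

$$\eta+T=\eta\,S(T/\eta)^2+T^eR_\eta(T),\qquad R_\eta\in\mathbb R[T],\quad\deg R_\eta\le e. \tag{6}$$

## 3. The CAKKT relaxation is exact.

Let $X$ be the closure of

$$\{(x,\ \nabla c(x)\lambda,\ \lambda\circ c(x)) : x\in\mathbb C^n,\ \lambda\in\mathbb C^M\}.$$

We write its points as $(x,\xi,s)$, and define $\Lambda=\{(x,\xi):(x,\xi,0)\in X\}$.

Where no $c_i$ vanishes, we have on $X$

$$\xi^Tdx=\sum_{i=1}^M s_i\,\frac{dc_i}{c_i}. \tag{7}$$

So the complementarity products are the coefficients of a logarithmic differential form. In this guise $\Lambda$ occurs in the work of Kashiwara and Kawai [12], who showed that it is Lagrangian. The next lemma is essentially theirs. We include a proof because it will be adapted in section 5.

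**LEMMA 3.1.** *The form $\xi^Tdx$ vanishes on the smooth part of every irreducible subvariety of $\Lambda$. Consequently $\dim\Lambda\le n$, and $f$ takes finitely many values on*

$$V=\{x\in\mathbb C^n:(x,-\nabla f(x))\in\Lambda\}.$$

*Proof.* Let $Z\subset\Lambda$ be irreducible, and identify it with $Z\times\{0\}\subset X$. The variety $X$ is irreducible and $s$ is not identically zero on it, so $Z\ne X$.

Let $X'\to X$ be the normalization of the blow-up of $X$ along $Z$. The preimage of $Z$ has pure codimension one, and one of its components $E$ is mapped onto $Z$. At a general point of $E$, both $X'$ and $E$ are smooth and $E\to Z$ is a submersion.

Near such a point choose holomorphic coordinates $(w,z_1,z_2,\dots)$ with $E=\{w=0\}$. No $c_i$ vanishes identically on $X'$. Since the point is general, $c_i=w^{e_i}u_i$ near it, with $e_i\ge0$ and $u_i$ holomorphic and nowhere zero. By (7),

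$$\xi^T\frac{\partial x}{\partial z_j}=\sum_{i=1}^M\frac{s_i}{u_i}\frac{\partial u_i}{\partial z_j} \tag{8}$$

for $w\neq0$, and by continuity also for $w=0$. The right side is zero on $E$, because $s=0$ there. Hence $\xi^Tdx$ vanishes on an open piece of the smooth part of $Z$, and therefore on all of it.

Differentiating, we see that the symplectic form $\sum_j d\xi_j\wedge dx_j$ vanishes on $Z$. Thus $\dim Z\le n$.

Finally, the graph of $-\nabla f$ over an irreducible component of $V$ is an irreducible subvariety of $\Lambda$. On it $\xi^Tdx=-df$. So $f$ is constant on each of the finitely many components of $V$. ∎

The passage from finitely many values to sums of squares in the next proof follows [19, 21].

**THEOREM 3.2.** *Assume that (3) has a global minimizer. Then $\gamma_k\le f^*$ for all $k$, and $\gamma_k=f^*$ for all sufficiently large $k$.*

*Proof.* Let $x^*$ be a global minimizer. Evaluate (5) along the sequence of Theorem 2.1. The last term tends to $q(x^*,0)=0$, so $f^*-\gamma=\tau(x^*)\ge0$. This proves the first claim.

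The closure of the image of $(x,\lambda)\mapsto(x,r(x,\lambda))$ meets $\{r=0\}$ in $V\times\{0\}$. By Lemmas 3.1 and 2.2, there is a nonconstant $P\in\mathbb R[T]$ with $P(f)\in\mathcal I$.

We claim that for each monic irreducible factor $\pi\in\mathbb R[T]$ of $P$ there is $\tau_\pi\in\mathcal T$ with

$$f-f^*\equiv\tau_\pi \pmod{\pi(f)}.$$

There are three cases.

- If $\pi=T-t$ with $t\ge f^*$, take $\tau_\pi=t-f^*$.
- If $\pi=T-t$ with $t<f^*$, then $f-t$ has no zero on $\Omega$. By (R1), some $\tau'\in\mathcal T$ is congruent to $-1$. Take $\tau_\pi=(f^*-t)\tau'$.
- If $\pi$ is quadratic, then $\mathbb R[T]/(\pi)\cong\mathbb C$, so $T-f^*$ is a square modulo $\pi$. Substitute $T=f$.

Choose $E_\pi\in\mathbb R[T]$ congruent to $1$ modulo $\pi$ and to $0$ modulo the other irreducible factors. Put

$$\tau=\sum_\pi E_\pi(f)^2\tau_\pi\in\mathcal T,\qquad u=f-f^*-\tau.$$

Then $u$ is divisible by every $\pi(f)$. These polynomials generate pairwise comaximal ideals, so $u$ is divisible by their product. Hence, for $e=\deg P$, the power $u^e$ is a multiple of $P(f)$. We may therefore write $u^e=q_0(x,r(x,\lambda))$ with $q_0(x,0)=0$. By (6),

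$$f-(f^*-\eta)=\big[\tau+\eta S(u/\eta)^2\big]+R_\eta(u)\,q_0\big(x,r(x,\lambda)\big).$$

This is a CAKKT certificate whose degree is bounded independently of $\eta>0$. Thus $\gamma_k\ge f^*$ for all large $k$. ∎

## 4. Strength of the CAKKT certificates.

We first relate (5) to known relaxations.

Suppose that the matrix obtained by stacking $\nabla c(x)$ on $\operatorname{diag}c(x)$ has rank $M$ at every complex point. It then has a polynomial left inverse [20]. So $\lambda$ is a polynomial in $x$ and $r(x,\lambda)$, and (5) allows arbitrary multiples of the KKT equations. Our restriction on coefficients thus matters only for singular constraints.

Next, let $w$ be a polynomial vector field with $w^T\nabla c_i=b_ic_i$ for some polynomials $b_i$. Then

$$w^T\nabla f=w^T(\nabla f+\nabla c\,\lambda)-\sum_i b_i\,\lambda_ic_i\ \in\ \mathcal I. \tag{9}$$

The Jacobian equations of [19] have this form. They correspond to polynomials $q$ that are linear in the residuals.

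The two counterexamples below use Motzkin's polynomial

$$f_0(z)=z_1^4z_2^2+z_1^2z_2^4-3z_1^2z_2^2+1,$$

whose minimum is $f_0(1,1)=0$. For no $\gamma$ is $f_0-\gamma$ a sum of squares. Indeed, by the Newton polytope, the polynomials being squared could involve only $1$, $z_1z_2$, $z_1^2z_2$, and $z_1z_2^2$. The coefficient of $z_1^2z_2^2$ would then be nonnegative.

**Counterexample.** The complementarity products cannot be omitted. Modeled on the opening example of [2], take

$$\text{Minimize } f_0(z)\ \text{ subject to }\ y=0,\ \ yz_1=0,\ \ yz_2=0.$$

For $y\ne0$ the three constraint gradients are independent, so suitable multipliers make the gradient of the Lagrangian vanish. Suppose that $q$ in (5) involves only $x$ and this gradient. Then the last term of (5) is zero for $y\neq0$, and hence identically. Setting $y=0$ would exhibit $f_0-\gamma$ as a sum of squares. So no lower bound is certified at any degree.

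With the products, (9) gives $z_i\,\partial f_0/\partial z_i\in\mathcal I$ for $i=1,2$. Put $t=z_1^2z_2^2$. Linear combinations of these two elements give $z_1^4z_2^2\equiv z_1^2z_2^4\equiv t$ modulo $\mathcal I$, and multiplying gives $t^3\equiv t^2$. Therefore

$$f_0\equiv1-t\equiv\left(1-\tfrac12t-\tfrac12t^2\right)^2\pmod{\mathcal I},$$

which certifies the optimal value.

The nonlinear dependence of $q$ on the residuals is also essential.

**THEOREM 4.1.** *For every $j\ge1$ there is a problem with four variables, one equality constraint, and a global minimizer, for which (5) has no solution in which $q$ has degree at most $j$ in the residuals, whatever $\gamma$ and $k$ may be.*

*Proof.* Put $B=j+1$ and $e=B^3+1$. Let $x=(y,z)\in\mathbb R^2\times\mathbb R^2$, $f=f_0(z)$, and

$$h=y_1^e+y_2^e+z_1y_1^{B}y_2^{e-B}+z_2y_1^{B^2}y_2^{e-B^2}.$$

The plane $y=0$ is feasible, so the minimum $0$ is attained.

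Let $u(x)=q(x,r(x,\lambda))\in\mathcal I$, where $q(x,0)=0$ and $q$ has degree at most $j$ in the residuals. It suffices to prove that $u(0,z)=0$. Then (5), restricted to $y=0$, would make $f_0-\gamma$ a sum of squares.

Write $\xi=(\xi_y,\xi_z)$, and define

$$G(x,\xi)=q\big(x,\ \nabla f(x)+\xi,\ y^T\xi_y/e\big)-u(x).$$

Euler's identity $h=y^T\nabla_yh/e$ gives $G(x,\lambda\nabla h)=0$ for all $\lambda$. Hence each part $G_i$ of $G$ that is homogeneous of degree $i$ in $\xi$ satisfies $G_i(x,\nabla h)=0$. Only $i\le j$ occurs. Write

$$G_i=\sum b_{\alpha\beta\kappa}(z)\,y^\alpha\xi_y^\beta\xi_z^\kappa,\qquad|\beta|+|\kappa|=i.$$

The components of $\nabla_yh$ and $\nabla_zh$ are homogeneous in $y$, of degrees $e-1$ and $e$. Collecting the terms of degree $ie$ in $y$, we obtain

$$\sum_{|\alpha|=|\beta|}b_{\alpha\beta\kappa}(z)\ y^\alpha(\nabla_yh)^\beta(\nabla_zh)^\kappa=0. \tag{10}$$

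At $z=0$, the product $y^\alpha(\nabla_yh)^\beta(\nabla_zh)^\kappa$ is a nonzero multiple of a monomial in which $y_1$ has exponent

$$\alpha_1+\kappa_1B+\kappa_2B^2+\beta_1B^3.$$

These four digits are smaller than $B$, and they determine $(\alpha,\beta,\kappa)$. So the products in (10) are linearly independent polynomials in $y$ for $z=0$, and hence for all small $z$. All coefficients in (10) therefore vanish identically.

Taking $\alpha=\beta=0$, we conclude that $G=0$ whenever $y=0$ and $\xi_y=0$. At $y=0$ and $\xi=-\nabla f=(0,-\nabla f_0)$, this says that $u(0,z)=0$. ∎

## 5. A regularized relaxation with an explicit degree bound.

The set $V$ may have positive dimension, and for this reason the proof of Theorem 3.2 needs (R1). We now make the relevant set finite by adding a distance term to the objective. Distances to generic points and vanishing perturbations are familiar in symbolic computation [22], and numerical perturbations are used for relaxations in [11]. Here the perturbation parameter is an indeterminate, and is treated as one more residual.

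For $a\in\mathbb R^n$, the CAKKT residual of the objective $f/\varepsilon+\frac12\|x-a\|^2$ is

$$r_a(x,\lambda,\varepsilon)=\big(\varepsilon^{-1}\nabla f(x)+x-a+\nabla c(x)\lambda,\ \lambda\circ c(x)\big).$$

Let $\gamma_k^a$ be the supremum of the numbers $\gamma$ for which there is an identity in $\mathbb R[x,\lambda,\varepsilon,\varepsilon^{-1}]$ of the form

$$f(x)-\gamma=\tau(x)+q(x,\varepsilon,r_a),\qquad\tau\in\mathcal Q_k,\quad\deg q\le k,\quad q(x,0,0)=0. \tag{11}$$

This is again a semidefinite program, now without products of inequality constraints. Let $\mathcal I_k^a$ be the space of polynomials in $\mathbb R[x]_k$ that can be written like the last term of (11). The dual program minimizes $L(f)$ over the linear functionals $L$ on $\mathbb R[x]_k$ with $L(1)=1$ and $L\ge0$ on $\mathcal Q_k+\mathcal I_k^a$.

Let $W_a$ be the closure of the complex image of $(x,\lambda,\varepsilon)\mapsto(x,\varepsilon,r_a)$. We write its points as $(x,\varepsilon,r)$, with $r=(v,s)$. Put

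$$N=n+M+1,\qquad\delta=2+\deg f+\sum_{i=1}^M\deg c_i.$$

For $\varepsilon>0$, let $x_\varepsilon$ minimize $f/\varepsilon+\frac12\|x-a\|^2$ on $\Omega$. It exists because $f^*$ is finite. For all $y\in\Omega$,

$$f(x_\varepsilon)+\tfrac\varepsilon2\|x_\varepsilon-a\|^2\le f(y)+\tfrac\varepsilon2\|y-a\|^2. \tag{12}$$

Theorem 2.1 and (12) give

$$(x_\varepsilon,\varepsilon,0)\in W_a,\qquad\lim_{\varepsilon\downarrow0}f(x_\varepsilon)=f^*. \tag{13}$$

**LEMMA 5.1.** *The variety $W_a$ is irreducible, has dimension $N$, and has degree at most $\delta^n$. There is a proper algebraic subset $\mathcal A\subset\mathbb R^n$, depending on $f$ and $c$, such that for $a\notin\mathcal A$*

(i) *$W_a\cap\{\varepsilon=0,\ r=0\}$ is finite;*

(ii) *$W_a\cap\{r=0\}$ has dimension at most one.*

*Proof.* The parametrization has an irreducible domain of dimension $N$, and it is injective where no $c_i$ vanishes. This gives the first two claims.

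On the open set where $\varepsilon c_1\cdots c_M\ne0$, the variety $W_a$ is defined by

$$c_1\cdots c_M\Big[\varepsilon(v-x+a)-\nabla f-\varepsilon\sum_i s_i\frac{\nabla c_i}{c_i}\Big]=0.$$

These are $n$ polynomial equations of degree at most $\delta$. A general affine subspace of dimension $n$ in $\mathbb C^{n+N}$ meets $W_a$ in $\deg W_a$ points, all in that open set. They are isolated solutions of the $n$ equations on the subspace. By Bézout's inequality, $\deg W_a\le\delta^n$.

To prove (i), let $X_f$ be the closure of the set of points

$$(x,\xi,s,\varepsilon)=\big(x,\ \varepsilon^{-1}\nabla f(x)+\nabla c(x)\lambda,\ \lambda\circ c(x),\ \varepsilon\big),$$

and let $\Lambda_f=\{(x,\xi):(x,\xi,0,0)\in X_f\}$. We claim that $\dim\Lambda_f\le n$.

Take a sequence that defines a point $(x,\xi)\in\Lambda_f$, and replace its multipliers $\lambda$ by $\varepsilon\lambda$. Since $\varepsilon\xi\to0$ and $\varepsilon s\to0$ along the sequence, we obtain $x\in V$. By Lemma 3.1, $f$ equals a constant $t$ on any given irreducible component $Z$ of $\Lambda_f$.

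Now repeat the proof of Lemma 3.1 for $Z\subset X_f$. Formula (7) has the additional term $df/\varepsilon$, which is zero if $f$ is constant. Otherwise $f-t=w^eu$ near a general point of $E$, with $e\ge1$ and $u$ nowhere zero. As in the classical treatment of Thom's condition for one function [9], replace the coordinate $w$ by $wu^{1/e}$. Then $f$ depends only on $w$, and the $c_i$ keep the form used before. So (8) still holds, $\xi^Tdx$ vanishes on $Z$, and $\dim Z\le n$.

The set in (i) is in bijection with the fiber over $a$ of the map

$$\Lambda_f\to\mathbb C^n,\qquad(x,\xi)\mapsto x+\xi.$$

The part of the set in (ii) where $\varepsilon\ne0$ is isomorphic to the fiber over $a$ of

$$\Lambda\times(\mathbb C\setminus\{0\})\to\mathbb C^n,\qquad(x,\xi,\varepsilon)\mapsto x+\xi+\varepsilon^{-1}\nabla f(x).$$

The two domains have dimensions at most $n$ and $n+1$. So, outside a proper algebraic subset of $\mathbb C^n$, the fibers have dimensions at most $0$ and $1$. Let $\mathcal A$ consist of the real points of that subset. ∎

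The number of residuals $(\varepsilon,r)$ equals the dimension of $W_a$, because each multiplier has its own complementarity product. We can therefore apply the following case of Jelonek's elimination theorem [10]. The proof is his argument, in the form that we need.

**LEMMA 5.2.** *Let $W\subset\mathbb C^n\times\mathbb C^N$, with coordinates $(x,\rho)$, be irreducible of dimension $N\geq1$ and degree at most $D$. Assume that $Z=W\cap\{\rho=0\}$ is finite. Then there are independent real linear forms $\ell_1(x),\dots,\ell_n(x)$, monic polynomials $\psi_i\in\mathbb C[T]$, and polynomials $Q_i$ of degree at most $D$ vanishing on $W$, such that $Q_i(x,0)=\psi_i(\ell_i(x))$.*

*Proof.* Let $Y$ be the closure of $\{(x,\rho,z\rho):(x,\rho)\in W,\ z\in\mathbb C\}$. It is irreducible of dimension $N+1$, and $z$ is a regular function on its open subset $\rho\ne0$.

By Noether normalization and row operations, the map

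$$(T,y)=\big(\ell(x,\rho),\ z\rho+B(x,\rho)\big)\in\mathbb C\times\mathbb C^N$$

is finite on $Y$ for all linear maps $(\ell,B)$ in a nonempty Zariski open set. We take them real, with $\ell(x,0)\not\equiv0$.

Put $\psi_0(T)=\prod_{\zeta\in Z}(T-\ell(\zeta))$. Since $z$ is regular where $\psi_0(\ell)\ne0$, it is integral over the integrally closed ring $\mathbb C[T,y,1/\psi_0]$. Clearing denominators in its minimal polynomial gives an irreducible polynomial

$$P(z,T,y)=\psi(T)z^e+\text{terms of lower degree in }z,$$

with $\psi$ monic, such that $P(z,\ell,z\rho+B)=0$ on $W\times\mathbb C$.

The image of $W\times\mathbb C$ under $(z,T,y)$ is constructible and dense in $\{P=0\}$. Hence, for general $z_0$, the image of $W$ under the linear map $(\ell,z_0\rho+B)$ is dense in $\{P(z_0,\cdot,\cdot)=0\}$. For general $z_0$ the polynomial $P(z_0,\cdot,\cdot)$ is also squarefree, and its degree is that of $P$ in $(T,y)$. This degree is therefore at most $D$.

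Let $Q(x,\rho)$ be the coefficient of $z^e$ in $P(z,\ell,z\rho+B)$. It vanishes on $W$, has degree at most $D$, and satisfies $Q(x,0)=\psi(\ell(x,0))$. Since $\ell$ is general, we can make $n$ choices for which the forms $\ell(x,0)$ are independent. ∎

**THEOREM 5.3.** *Assume that (3) has a global minimizer. Then $\gamma_k^a\le f^*$ for all $a$ and $k$. If $a\notin\mathcal A$ and*

$$k\ge2(n+1)\delta^n,$$

*then $\gamma_k^a=f^*$, and the dual program attains the same value. Moreover, each dual solution agrees on $\mathbb R[x]_{k-\delta^n}$ with a convex combination of evaluations at global minimizers of (3).*

*Proof.* Taking $y$ in (12) to be a minimizer gives $\|x_\varepsilon-a\|\le\|y-a\|$. By (13), some global minimizer $x^*$ therefore satisfies $(x^*,0,0)\in W_a$. By Lemma 2.2, all elements of $\mathcal I_k^a$ vanish at $x^*$. So evaluation at $x^*$ is dual feasible, and $\gamma_k^a\le f^*$.

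Now let $a\notin\mathcal A$, $D=\delta^n$, and $k\ge2(n+1)D$. Apply Lemma 5.2 to $W_a$ with $\rho=(\varepsilon,r)$. The parametrization of $W_a$ is real, so we may replace the coefficients of $Q_i$ and $\psi_i$ by their real parts. Then $\deg\psi_i\le D$ and

$$\psi_i(\ell_i(x))=Q_i(x,0,0)-Q_i(x,\varepsilon,r_a)\in\mathcal I_D^a.$$

Let $\mathcal G\subset\mathbb R[x]$ be the ideal generated by these $n$ polynomials. In the coordinates $\ell_i$ they are monic and univariate, so division by them does not raise degrees. Consequently

$$\mathcal G\cap\mathbb R[x]_{k-D}\subset\mathcal I_k^a, \tag{14}$$

and every class in $A=\mathbb R[x]/\mathcal G$ has a representative of degree at most $n(D-1)$.

Let $\Gamma$ be the set of feasible zeros of $\mathcal G$. It is finite and contains $x^*$. We claim that

$$u\in\mathbb R[x]_{k-D},\quad u>0\text{ on }\Gamma\quad\Longrightarrow\quad u\in\mathcal Q_k+\mathcal I_k^a. \tag{15}$$

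The argument is the usual one for finite varieties [14]. The algebra $A$ is a finite product of local Artinian algebras with residue field $\mathbb R$ or $\mathbb C$. In each factor, a unit whose residue is a square is itself a square. Thus $u$ is a square in the factors that belong to points of $\Gamma$.

In every other factor, at least one of the following holds: $-1$ is a square, some $h_i$ is a unit, or some $g_j$ is the square of a unit. In each case $-1$ has the form (4) with $|J|\le1$. So does $u=(\frac{u+1}2)^2-(\frac{u-1}2)^2$.

Combine these representations in $A$. Represent the coefficients $u_i$, and all elements being squared, by polynomials of degree at most $n(D-1)$. We obtain $\tau\equiv u\pmod{\mathcal G}$, whose summands have degree at most $2n(D-1)+\delta\le k-D$. Now (14) proves (15).

For $\gamma<f^*$, apply (15) to $u=f-\gamma$. This gives $\gamma_k^a=f^*$.

Finally, let $L$ be dual feasible. By (15), $L(u)\ge0$ for every $u\in\mathbb R[x]_{k-D}$ that is positive on $\Gamma$. Since $L(1)=1$, the separation theorem shows that the restriction of $L$ to $\mathbb R[x]_{k-D}$ is a convex combination of evaluations at points of $\Gamma$. Hence $L(f)\ge f^*$, with equality only if all points with positive weight are global minimizers. Evaluation at $x^*$ gives equality. ∎

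**Remarks.**

- The set $\mathcal A$ need not be computed. A point drawn from any distribution with a density avoids it almost surely, and every $a$ gives valid lower bounds.
- The polynomials $\psi_i$ appear only in the proof. They are not needed to set up (11).

## 6. Problems without minimizers.

If the infimum is not attained, relaxations based on optimality conditions may overestimate it [21, 23]. However, (13) remains true. The points $x_\varepsilon$ are now unbounded, but the values $f(x_\varepsilon)$ are still bounded. We adjust the certificates accordingly.

Let $\mathcal T_k[\varepsilon]$ be defined by (4) with polynomials in $(x,\varepsilon)$. Let $\widehat\gamma_k^a$ be the supremum of the numbers $\gamma$ for which

$$\varepsilon^{2k}\big[(1+\varepsilon\alpha(\varepsilon))f(x)-\gamma-\varepsilon\beta(\varepsilon)\big]=\tau(x,\varepsilon)+q(x,\varepsilon,r_a), \tag{16}$$

where $\alpha,\beta\in\mathbb R[\varepsilon]_{2k}$, $\tau\in\mathcal T_{4k}[\varepsilon]$, $\deg q\le4k$, and $q(x,\varepsilon,0)=0$. The identity is affine in all the unknowns, so this is a semidefinite program.

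**THEOREM 6.1.** *Assume only that $f^*$ is finite. Then $\widehat\gamma_k^a\le f^*$ for all $a$ and $k$. If $a\notin\mathcal A$, then $\widehat\gamma_k^a=f^*$ for all sufficiently large $k$.*

*Proof.* Let $\mathcal J\subset\mathbb R[x,\varepsilon]$ be the ideal of polynomials that can be written as $q(x,\varepsilon,r_a)$ with $q(x,\varepsilon,0)=0$. By (13) and Lemma 2.2, its elements vanish at $(x_\varepsilon,\varepsilon)$. So the bracket in (16) is nonnegative there. Letting $\varepsilon\downarrow0$ gives $f^*\ge\gamma$.

Now let $a\notin\mathcal A$. By Lemma 5.1(ii), for each $i$ some nonzero real polynomial in $(x_i,\varepsilon)$ vanishes on $W_a\cap\{r=0\}$. By Lemma 2.2, a power of it lies in $\mathcal J$. Hence, with $K=\mathbb R(\varepsilon)$, the algebra

$$A=K[x]/(\mathcal J,h_1,\dots,h_m)$$

has finite dimension over $K$.

Let $F$ be one of its finitely many residue fields. In any ordering of $F$ in which all $-g_j\ge0$, the image of $x$ is a feasible point over the real closure of $F$. By the transfer principle, $f-f^*\ge0$ at that point. By (R2), $f-f^*$ has the form (4) in $F$.

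The Chinese remainder theorem now gives $\tau\in K[x]$ of the form (4) such that $u=f-f^*-\tau$ is zero in every residue field. So $u^e=0$ in $A$ for some $e\geq1$. (If $A=0$, take $\tau=0$.)

Choose a nonzero common denominator $w\in\mathbb R[\varepsilon]$ such that

- $wu^i\in\mathbb R[x,\varepsilon]$ for $0\le i\le e$;
- $wu^e\in\mathcal J+\sum_ih_i\,\mathbb R[x,\varepsilon]$;
- $w^2\tau\in\mathcal T_l[\varepsilon]$ for some $l$.

By (6), for $\gamma=f^*-\eta$ and $\eta>0$,

$$w^2(f-\gamma)=w^2\tau+\eta\big(wS(u/\eta)\big)^2+(wu^e)\big(wR_\eta(u)\big). \tag{17}$$

The right side has the form of the right side of (16), with degrees bounded by some $k_1$ that does not depend on $\eta$.

Scale $w$ so that $w^2=\varepsilon^{2j}(1+\varepsilon\alpha(\varepsilon))$, and put $\beta=\gamma\alpha$. For $k\ge\max\{j,k_1,\deg\alpha\}$, multiplying (17) by the square $\varepsilon^{2(k-j)}$ gives (16). Since $\eta>0$ is arbitrary, $\widehat\gamma_k^a=f^*$. ∎

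## 7. Conclusions.

The complementarity products of [2] were designed to keep an algorithm from stopping at a wrong point. They also make it possible to use the Lagrangian in algebraic certificates when multipliers do not exist. Restricting the multipliers to the CAKKT residuals keeps the certificates valid, and enough certificates remain to obtain the optimal value of every polynomial program that has a minimizer.

These results concern exactness. At the degree of Theorem 5.3 the semidefinite programs are very large, and we claim no advantage in running time over symbolic methods. We have not bounded the degrees in Theorems 3.2 and 6.1, and we do not know whether the exponential dependence on $n$ in Theorem 5.3 is necessary. It remains to be tested how often certificates of low degree in the residuals suffice for degenerate problems met in practice, such as those with complementarity or rank constraints.
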